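# Layered Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When costs of skill gaps are concave, the assignment of workers to jobs splits into independent layers. This paper determines how far that principle extends. It covers costs on the line that increase with the skill gap and are smooth away from perfect pairs. It also covers costs on the circle for which types are strict complements on one increasing band, where the cost is smooth, and strict substitutes elsewhere. In both settings, the problem splits into layers for all distributions if and only if the cost is *non-interlacing*, a condition on markets with two types on one side and four on the other. Each layer is then an explicit one-dimensional problem, and an optimal assignment is a positive sorting followed by a layered matching. The class contains convex, concave, and convex-then-concave costs of skill gaps, as well as quadratic transport between smooth convex curves of positive curvature. Under further regularity, the layers also give wages and comparative statics in the distributions.

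**JEL-Codes**: C78, D31, J31

## 1 Introduction

Few assignment models can be solved for arbitrary distributions of types. Supermodular output gives positive sorting, and submodular output gives negative sorting (Becker, 1973). Boerma, Tsyvinski, Wang, and Zhang (2025) ask what can be said beyond these cases, and they answer for concave costs of skill gaps. Their solution rests on layering. With worker distribution $F$ and job distribution $G$, every level of $F-G$ defines a small matching problem, and these problems can be solved separately.

Their argument uses concavity at the smallest gaps. Suppose instead that small gaps are nearly free, as with the costs $\log(1+d^2)$ and $1-e^{-d^2}$ of a gap $d$. Perfect pairs are then broken up, pairs intersect, and the levels of $F-G$ no longer separate the market. The same happens in smooth circular models of mismatch. This paper shows that these economies are still layered, in a different way, and identifies exactly when layering holds in the two environments of Section 2.

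The first main result (Theorem 1) is the characterization. The appropriate layers are the level sets of $F(x)-G(z)$, viewed as a function of two variables. The minimum cost is an integral over these layers, for all distributions, if and only if the cost is non-interlacing. This means that comparative advantage between two workers never alternates along four ordered jobs, and likewise with the sides exchanged.

The second main result (Theorem 2) solves the assignment problem for every non-interlacing cost in these environments and for all distributions. Workers are sorted positively to an endogenous distribution of *tasks*. Tasks are then matched to jobs layer by layer, at a cost that behaves like a concave cost. Each layer of the task distribution solves its own minimization over finite unions of intervals. Convex costs are the extreme in which tasks coincide with jobs. Concave costs are the extreme in which tasks coincide with workers.

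Two consequences follow. For smooth costs and an atomless worker distribution with full support, wages are those of a positively sorted economy in which tasks replace jobs (Theorem 3). For atomless worker distributions and strict complementarity at short gaps, the task distribution is monotone in the supply of skill and Lipschitz in both distributions (Theorem 4). Section 7 solves an example on the circle explicitly.

**Related Literature.** Layering for concave costs goes back to Aggarwal et al. (1995) and McCann (1999). Boerma et al. (2025) develop it into a theory of sorting and wages. Lemma 2 below is this known argument, applied to an auxiliary cost. Delon, Salomon, and Sobolevski (2010) solve convex costs on the circle. For costs that change curvature, Uckelmann (1997) and Plakhov (2004) obtain exact solutions with uniform or symmetric distributions. Anderson and Smith (2024) derive comparative statics for outputs with single-crossing synergy without solving for the assignment.

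The closest work on smooth costs is Gangbo and McCann (2000). They show that quadratic transport between convex curves is supported on two graphs, one of them a homeomorphism. Chiappori, McCann, and Nesheim (2010) and Ahmad, Kim, and McCann (2010) prove uniqueness under the *subtwist* condition. They use the fact that a worker with two jobs is an extremum of the cost difference between those jobs, and the same fact underlies Lemma 1 below. On the circle, subtwist on both sides implies non-interlacing. Those papers describe the shape of the solution, while Theorem 2 constructs it from the distributions.

Solving a variational problem one level set at a time is familiar from total variation minimization (Chambolle and Darbon, 2009). The proof of Theorem 4 uses the comparison argument of that literature.

## 2 Model

### 2.1 Environment

A worker $x$ in a job $z$ produces
$$y(x,z)=\alpha(x)+\theta(z)-c(x,z).$$
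All functions are continuous, and we normalize $c(s,s)=0$. The cost is *submodular* on a rectangle $[x_1,x_2]\times[z_1,z_2]$ if
$$c(x_1,z_1)+c(x_2,z_2)\le c(x_1,z_2)+c(x_2,z_1),$$
and *supermodular* if the reverse holds. Throughout, the economy is of one of the following two kinds. Each has a closed set $B$ of *short* pairs.

**Line.** Types lie in $[0,1]$. The cost is $C^1$ off the diagonal and weakly increases when either argument moves away from the other. A pair with $x\le z$ is short if $c$ is submodular on every rectangle with $x\le x_1\le x_2\le z_1\le z_2\le z$. Short pairs with $z\le x$ are defined symmetrically. Distribution functions are regarded as functions on $\mathbb R$.

**Circle.** Types lie in $\mathbb R/\mathbb Z$, as in Marimon and Zilibotti (1999), and $c$ is regarded as a doubly periodic function. There are increasing homeomorphisms $\lambda,\rho$ of $\mathbb R$ that commute with translation by one and satisfy $\lambda(x)\le x\le\rho(x)\le\lambda(x)+1$. Set
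$$B=\{\lambda(x)\le z\le\rho(x)\},\qquad N=\{\rho(x)\le z\le\lambda(x)+1\}.$$
The cost is strictly submodular on nondegenerate rectangles in $B$ and strictly supermodular on those in $N$. On $B$ it agrees with a $C^1$ function that is invariant under translation by $(1,1)$. Either band may be a single curve.

A distribution function on the circle satisfies $F(s+1)=F(s)+1$ and is determined up to a constant. For workers and jobs we fix $F(0-)=G(0-)=0$. For the task distribution introduced below, the constant is free.

In both settings, $F^{-1}(u)=\inf\{x:F(x)>u\}$.

**Definition 1.** The cost is *non-interlacing* if no function $D=c(x,\cdot)-c(x',\cdot)$ or $D=c(\cdot,z)-c(\cdot,z')$ satisfies
$$\max\{D(s_1),D(s_3)\}<\min\{D(s_2),D(s_4)\}\tag{1}$$
at types $s_1<s_2<s_3<s_4$, taken within one period on the circle.

**Proposition 1.** *Examples.*

1. On the line, $c=h(z-x)$ is non-interlacing if and only if $|h'|$ is quasi-concave on each side of zero.
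2. Let $y$ be $C^1$ on a rectangle. Suppose $y(x',\cdot)-y(x,\cdot)$ is quasi-concave for $x<x'$ and $y(\cdot,z')-y(\cdot,z)$ is quasi-convex for $z<z'$. Up to separable terms and a relabeling of types, $-y$ is a restriction of a non-interlacing cost on the line.
3. Every increasing, strictly concave function of arc distance is a non-interlacing cost on the circle.
4. So is $|\gamma(x)-\eta(z)|^2$, up to a separable term, when $\gamma$ and $\eta$ are closed convex $C^2$ plane curves with positive curvature, parametrized by the direction of the outward normal.

Part 1 covers convex, concave, and convex-then-concave costs, with different shapes allowed for underqualification and overqualification. After reversing the order of types if needed, part 2 covers every $C^2$ output whose cross-partial is monotone in each type, a leading case in Anderson and Smith (2024). All proofs are in the Appendix.

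### 2.2 Planning Problem

An assignment is a probability measure $\pi$ with marginals $F$ and $G$. The planner solves
$$C(F,G)=\min_\pi\int c\,d\pi .$$

**Dual Problem.** By Kantorovich duality (Villani, 2009, Theorem 5.10), there are continuous functions $\phi,\psi$ on the type space with
$$\phi(x)=\min_z\,[c(x,z)-\psi(z)],\qquad \psi(z)=\min_x\,[c(x,z)-\phi(x)],\qquad C(F,G)=\int\phi\,dF+\int\psi\,dG.\tag{2}$$
Equilibrium wages and firm values are $w=\alpha-\phi$ and $v=\theta-\psi$.

## 3 Tasks and Bridges

This section splits the cost of every pair into two parts. Define the *bridging cost*
$$m(s,z)=\max_x\,[c(x,z)-c(x,s)].$$
It is the largest loss that any worker incurs in moving from job $s$ to job $z$. It is continuous and nonnegative, vanishes on the diagonal, and satisfies the triangle inequality. Let $k=c$ on $B$ and $k=+\infty$ off $B$.

**Lemma 1.** *Factorization.* Let $c$ be non-interlacing. For every $(x,z)$ there is a task $s$ such that $(x,s)\in B$ and $x$ maximizes $c(\cdot,z)-c(\cdot,s)$. Consequently,
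$$c(x,z)=\min_s\,[k(x,s)+m(s,z)].\tag{3}$$
Moreover, if the points of $\{a,b\}$ and $\{a',b'\}$ alternate, with ties allowed, then
$$m(a,b')+m(a',b)\le m(a,b)+m(a',b').\tag{4}$$

The first term in (3) favors positive sorting. By (4), the second favors pairs that do not intersect, as a concave cost does.

For example, let firms invest to mitigate a quadratic cost, so that
$$h(d)=\min_{g>0}\,[gd^2+g-1-\log g]=\log(1+d^2).$$
Take types in a long interval. Gaps up to one are short. A gap $d>1$ splits into a short gap $1/d$ and a bridge of length $d-1/d$. Away from the ends of the interval, a bridge of length $L$ costs $2\operatorname{arsinh}(L/2)$, which is concave in $L$.

## 4 Characterizing Optimal Sorting

### 4.1 Layering

For $t\in\mathbb R$, define the layer
$$L_t=\{(x,z)\in\mathbb R^2:F(x)-G(z)>t\}.$$
The cost *admits layering* if there is a function $\Lambda$ on subsets of $\mathbb R^2$ such that, for all $F$ and $G$,
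$$C(F,G)=\int_{\mathbb R}\Lambda(L_t)\,dt .$$

**Theorem 1.** *Layering.* In both environments of Section 2, a cost admits layering if and only if it is non-interlacing.

The definition places no restriction on the form of $\Lambda$. When the cost interlaces, no choice of layer problem can therefore give such a decomposition.

### 4.2 Characterization

A layer determines a set of skills and a worker for each task:
$$H_t=\{s:F(s)-G(s)>t\},\qquad x_t(s)=F^{-1}(G(s)+t)=\inf\{x:(x,s)\in L_t\}.$$
The sets $H_t$ are the layers of the concave model. Define the marginal cost
$$\mu(x,s)=\begin{cases}c_z(x,s)&\text{if }(x,s)\in B,\\ +\infty&\text{if }(x,s)\notin B,\ x<s,\\ -\infty&\text{if }(x,s)\notin B,\ x>s.\end{cases}$$
On the line we set $\mu(s,s)=0$ and allow $x=\pm\infty$. Write $\mu_t(s)=\mu(x_t(s),s)$.

On the line, a set $E$ is *admissible* if it is a finite union of intervals that agrees with $H_t$ outside $[0,1)$. On the circle, it is admissible if it is a finite union of arcs. Sets that differ at finitely many points are identified. Let $a_i$ and $b_i$ be the finite left and right endpoints of $E$. The cheapest way to bridge them costs
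$$M(E)=\min_{\sigma}\sum_i m(a_i,b_{\sigma(i)}),$$
where $\sigma$ ranges over permutations. The *layer problem* is to minimize, over admissible $E$,
$$\Phi_t(E)=M(E)+\int_0^1\big(\mathbf 1_{H_t}(s)-\mathbf 1_E(s)\big)\,\mu_t(s)\,ds.\tag{5}$$
The integrand is bounded below, because $x_t(s)\le s$ on $H_t$ and $x_t(s)\ge s$ off $H_t$. Problem (5) depends on the distributions only through $L_t$.

Given a distribution function $K$ of tasks, the *two-step assignment* is defined as follows.

1. Worker $F^{-1}(u)$ receives task $K^{-1}(u)$.
2. For each $t$, a mass $dt$ of the tasks at every left endpoint of $\{K-G>t\}$ is bridged to a job at a right endpoint, using a permutation that attains $M$. Every remaining task $s$ is paired with job $s$.

**Theorem 2.** *Optimal Sorting.* Let $c$ be a non-interlacing cost in either environment, and let $F$ and $G$ be arbitrary.

1. There is a distribution function $K$ such that $E_t=\{K-G>t\}$ solves the layer problem for almost every $t$. Moreover,
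$$C(F,G)=\int_{\mathbb R}\min_E\Phi_t(E)\,dt .$$
2. For every such $K$, the two-step assignment is optimal.
3. Suppose $F$ has no atoms and $c$ is strictly submodular on nondegenerate rectangles in $B$. Then the layer problem has a unique solution $E_t$ for almost every $t$, and almost everywhere
$$K(s)=G(s)+\int_0^\infty\mathbf 1_{E_t}(s)\,dt-\int_{-\infty}^0\big(1-\mathbf 1_{E_t}(s)\big)\,dt.\tag{6}$$

The layer problems ignore two constraints: their solutions must be nested, and the function (6) must be nondecreasing. The main step of the proof shows that neither constraint binds. It applies Lemma 1 on both sides of the market, so that equilibrium firm values certify optimality in every layer at once.

**Discussion.** For a strictly concave cost, $B$ is the diagonal and $m=c$. Problem (5) then forces $E=H_t$ for almost every $t$, so $K=F$, which is the layering of Boerma et al. (2025). For a convex cost on the line, every pair is short and $K=G$ is a solution, which gives positive sorting. In between, each layer weighs the cost of a bridge against the cost of widening many short gaps.

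The strictness in part 3 is automatic on the circle. When layer problems have ties, the theorem asserts that a consistent selection exists, but not that every selection is consistent.

## 5 Wages and Firm Values

A worker's wage can be computed at her task, even when she is employed in a distant job.

**Theorem 3.** *Dual Solution.* Let $c$ be non-interlacing and $C^1$ everywhere. Let $F$ have no atoms and full support, and let $K$ be as in Theorem 2. Equilibrium wages are unique up to a constant, and
$$w(x)=\alpha(x)-\int_0^x c_x\big(r,K^{-1}(F(r))\big)\,dr+\text{constant},\qquad v(z)=\max_x\,[y(x,z)-w(x)].$$

This is the differential rents formula of Sattinger (1979), with tasks in place of jobs. All departures from positive sorting affect wages through $K$.

## 6 Comparative Statics

With concave power costs, sorting need not be monotone in the exponent (Buklei, 2026). Changes in the distributions have an orderly effect on tasks.

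**Theorem 4.** *Comparative Statics in the Distributions.* Let $c$ be non-interlacing. Suppose $(F,G)$ and $(\hat F,\hat G)$ satisfy the assumptions of Theorem 2(3), with task distributions $K$ and $\hat K$. Then, for every $s$,
$$(K-G)(s)-(\hat K-\hat G)(s)\le\sup_{\mathbb R}(F-\hat F)+\sup_{\mathbb R}(\hat G-G).$$

Holding jobs fixed, $F\le\hat F$ thus implies $K\le\hat K$. On the line, a more skilled workforce performs more difficult tasks. The theorem also gives
$$\|K-\hat K\|_\infty\le\|F-\hat F\|_\infty+2\|G-\hat G\|_\infty .$$

## 7 A Solved Example

Ahmad, Kim, and McCann (2010) give a schematic picture of the optimal assignment when the two sides are concentrated at opposite ends of a circle. Theorem 2 solves such an economy explicitly. Measure types in radians, fix $0<\kappa<1$, and let
$$c=1-\cos(z-x),\qquad F(x)=\frac{x+\kappa\sin x}{2\pi},\qquad G(z)=\frac{z-\kappa\sin z}{2\pi}.$$
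Define
$$\tau(x)=\frac{\kappa(\sin x+\sin 3x)-2x}{2\pi},\qquad R(x)=\int_{3x}^{\pi-x}\sin\big(s-x_{\tau(x)}(s)\big)\,ds-2\cos 2x .$$

**Proposition 2.** If $R(0)\le0$, positive sorting $F(x)=G(z)$ is optimal. If $R(0)>0$, then $R$ has a unique root $\bar x$ in the part of $[0,\pi/4]$ where $\tau$ increases, and the following assignment is optimal. Workers with $|x|<\bar x$ hold job $3x$ or job $\pi-x$, the latter with density $\tau'(x)$. All pairs other than $(x,\pi-x)$ are in cyclic order. The first case holds for $\kappa\le1/2$ and the second for $\kappa$ near one.

## 8 Conclusion

Layering does not require concavity. In the environments studied here, it holds exactly for non-interlacing costs. Optimal sorting then combines a positive sorting of workers to tasks with a layered matching of tasks to jobs, and the task distribution is found one layer at a time.

## References

Aggarwal, A., A. Bar-Noy, S. Khuller, D. Kravets, and B. Schieber (1995): "Efficient Minimum Cost Matching and Transportation Using the Quadrangle Inequality," *Journal of Algorithms*, 19, 116–143.

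Ahmad, N., H. K. Kim, and R. J. McCann (2010): "Extremal Doubly Stochastic Measures and Optimal Transportation," arXiv:1004.4147.

Anderson, A., and L. Smith (2024): "The Comparative Statics of Sorting," *American Economic Review*, 114, 709–751.

Becker, G. S. (1973): "A Theory of Marriage: Part I," *Journal of Political Economy*, 81, 813–846.

Boerma, J., A. Tsyvinski, R. Wang, and Z. Zhang (2025): "Composite Sorting," arXiv:2303.06701.

Buklei, G. (2026): "Transitions in Optimal Matchings with Concave Costs on the Line," arXiv:2611.37875.

Chambolle, A., and J. Darbon (2009): "On Total Variation Minimization and Surface Evolution Using Parametric Maximum Flows," *International Journal of Computer Vision*, 84, 288–307.

Chiappori, P.-A., R. J. McCann, and L. Nesheim (2010): "Hedonic Price Equilibria, Stable Matching, and Optimal Transport: Equivalence, Topology, and Uniqueness," *Economic Theory*, 42, 317–354.

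Delon, J., J. Salomon, and A. Sobolevski (2010): "Fast Transport Optimization for Monge Costs on the Circle," *SIAM Journal on Applied Mathematics*, 70, 2239–2258.

Gangbo, W., and R. J. McCann (2000): "Shape Recognition via Wasserstein Distance," *Quarterly of Applied Mathematics*, 58, 705–737.

Marimon, R., and F. Zilibotti (1999): "Unemployment vs. Mismatch of Talents: Reconsidering Unemployment Benefits," *Economic Journal*, 109, 266–291.

McCann, R. J. (1999): "Exact Solutions to the Transportation Problem on the Line," *Proceedings of the Royal Society A*, 455, 1341–1380.

Plakhov, A. Yu. (2004): "Exact Solutions of the One-Dimensional Monge–Kantorovich Problem," *Sbornik: Mathematics*, 195, 1291–1307.

Sattinger, M. (1979): "Differential Rents and the Distribution of Earnings," *Oxford Economic Papers*, 31, 60–71.

Uckelmann, L. (1997): "Optimal Couplings between One-Dimensional Distributions," in *Distributions with Given Marginals and Moment Problems*, Kluwer.

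Villani, C. (2009): *Optimal Transport: Old and New*, Springer.

## Appendix A: Proofs

### A.1 Preliminaries

Suppose a function never satisfies (1), and neither does its negative. Then it is quasi-concave on any interval on which it is minimized at an endpoint. Indeed, a strict valley together with that endpoint gives four alternating values. For a non-interlacing cost this has two consequences.

**(Q1)** On the line, let $x<x'$ and $s<z$. Then $c(x,\cdot)-c(x',\cdot)$ is quasi-concave on $[x,1]$, and $c(\cdot,z)-c(\cdot,s)$ is quasi-concave on $[0,z]$.

To see this, note that the first function is nonpositive on $[0,x]$, nondecreasing on $[x,x']$, and nonnegative on $[x',1]$. The second is nonnegative on $[0,s]$, nonincreasing on $[s,z]$, and nonpositive on $[z,1]$.

**(Q2)** On the circle, every function $D$ in Definition 1 weakly rises from a minimizer to a maximizer and then weakly falls back.

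In both environments, $\mu(\cdot,s)$ is nonincreasing, by submodularity on short pairs and, on the line, the sign of $c_z$. Also, with oriented integrals,
$$k(x,s)=\int_x^s\mu(x,r)\,dr.\tag{7}$$
This holds because $\{r:(x,r)\in B\}$ is a closed interval containing $x$.

Finally, all assumptions on the cost, and the definition of $B$, are preserved when workers and jobs are exchanged.

### A.2 Proof of Proposition 1

On the line, (Q1) and its mirror image under $s\mapsto1-s$ are also sufficient for non-interlacing. They imply that $\{D>\nu\}$ is an interval for $\nu>0$ and $\{D<\nu\}$ is an interval for $\nu<0$. This rules out (1).

*Part 1.* Suppose $g=h'$ is quasi-concave on $(0,1]$, and $g(d+a)<g(d)$ with $a>0$. Then $g$ is nonincreasing beyond $d+a$ and is at least $g(d+a)$ on $[d,d+a]$. Hence $g(d'+a)\le g(d')$ for all $d'>d$. Thus $h(d+a)-h(d)$ is quasi-concave in $d\ge0$, which gives (Q1). Conversely, (Q1) makes these increments quasi-concave, and $h'$ is a limit of their positive multiples. Negative gaps are symmetric.

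*Part 2.* Take the rectangle to be $[0,1]^2$, and subtract separable terms so that $y(1,\cdot)=y(\cdot,0)=0$. Choose a $C^1$ function $p$ that increases strictly from 0 to 1 on $[0,1/3]$ and is constant afterward. Put $q(z)=1-p(1-z)$ and
$$c(x,z)=A|z-x|-y(p(x),q(z)).$$
For large $A$ this is a cost on the line. The second term vanishes outside $[0,1/3]\times[2/3,1]$, and on that rectangle the first term is separable. The hypotheses on $y$ give (Q1). Its mirror image holds because $c$ is linear for $z\le x$.

*Part 3.* For $x\le z\le x+1$, the cost is a strictly concave function of $z-x$. Take $\lambda(x)=\rho(x)=x$. The function $c(x,\cdot)-c(x',\cdot)$ increases on $[x,x']$ and decreases on $[x',x+1]$, and the cost is symmetric.

*Part 4.* The cross-partial has the sign of $-\cos2\pi(z-x)$, so $B=\{|z-x|\le1/4\}$. Each $D$ is an affine function evaluated along a convex curve. The chord from $s_1$ to $s_3$ meets the chord from $s_2$ to $s_4$, which rules out (1). ∎

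### A.3 Proof of Lemma 1

Fix $(x,z)$ and write $f_s=c(\cdot,z)-c(\cdot,s)$.

**Line.** The case $x=z$ is trivial, so by reflection let $x<z$. Define the closed sets
$$A^-=\{r\in[x,z]:f_r\le f_r(x)\text{ on }[0,x]\},\qquad A^+=\{r\in[x,z]:f_r\le f_r(x)\text{ on }[x,1]\}.$$
They cover $[x,z]$, since $f_r$ is quasi-concave on $[0,z]$ and $f_r\le0\le f_r(x)$ on $[z,1]$. Also $z\in A^-$ and $x\in A^+$. Let $s=\min A^-$. Then $[x,s]\subseteq A^+$, so $x$ maximizes $f_s$.

To show that $(x,s)$ is short, take $x<x'\le z_1<z_2\le s$ and let $D=c(x,\cdot)-c(x',\cdot)$. Since $z_1\in A^+$, we have $D(z)\ge D(z_1)$. By (Q1), $D(z_2)\ge D(z_1)$. Thus $c(\cdot,z_2)-c(\cdot,z_1)$ attains its maximum over $[x,z_1]$ at $x$. Being quasi-concave, it is nonincreasing there. This is the required submodularity.

**Circle.** If $(x,z+n)\in B$ for an integer $n$, take $s=z+n$. Otherwise we may assume $\rho(x)<z<\lambda(x)+1$. For $s\in(z-1,z)$, let $U_s$ be the closed interval between $\rho^{-1}(s)$ and $\lambda^{-1}(z-1)$. Let $V_s$ be the closed interval between $\rho^{-1}(z)$ and $\lambda^{-1}(s)$. Since $\lambda\le\rho\le\lambda+1$, the intervals $U_s$, $V_s$, $U_s+1$ lie in this order.

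Depending on the order of its endpoints, either $U_s\times[z-1,s]\subseteq B$ or $U_s\times[s,z]\subseteq N$. In both cases $f_s$ strictly increases on $U_s$. Likewise, either $V_s\times[s,z]\subseteq B$ or $V_s\times[z,s+1]\subseteq N$, so $f_s$ strictly decreases on $V_s$.

Both intervals are nondegenerate except at two values of $s$ at most. By (Q2), $f_s$ is then quasi-concave on $[\min U_s,\max V_s]$ and attains its global maximum there. By continuity, this also holds at the exceptional values.

For $s\in[\lambda(x),\rho(x)]$, the point $x$ lies between $U_s$ and $V_s$. This range of $s$ is therefore covered by the closed sets
$$A^-=\{s:f_s\le f_s(x)\text{ on }[\min U_s,x]\},\qquad A^+=\{s:f_s\le f_s(x)\text{ on }[x,\max V_s]\}.$$
At $s=\rho(x)$, the interval $U_s$ ends at $x$, so $\rho(x)\in A^-$. Similarly $\lambda(x)\in A^+$. By connectedness the two sets share a point $s$, and $x$ maximizes $f_s$.

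Equation (3) follows, since $c(x,z)\le k(x,s)+m(s,z)$ for every $s$.

**Inequality (4).** Let $x$ attain $m(a,b')$ and $x'$ attain $m(a',b)$, and put $D=c(x,\cdot)-c(x',\cdot)$. Bound each of $m(a,b)$ and $m(a',b')$ from below using either $x$ or $x'$. The four choices show that the right side of (4) minus the left side is at least each of
$$D(a)-D(a'),\quad D(a)-D(b'),\quad D(b)-D(a'),\quad D(b)-D(b').$$
If all four were negative, the points would alternate strictly and $D$ or $-D$ would satisfy (1). ∎

### A.4 Two Auxiliary Problems

Let $K$ be a distribution function, $J=K-G$, and $E_t=\{J>t\}$. We use the one-dimensional coarea formula for functions of bounded variation. For almost every $t$, called *regular*, the function $J-t$ changes sign at finitely many points (per period, on the circle) and is nonzero elsewhere. The positive and negative parts of $dJ$ are $\int\sum_i\delta_{a_i}\,dt$ and $\int\sum_i\delta_{b_i}\,dt$, where $a_i,b_i$ are the endpoints of $E_t$.

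Hence the second step of the two-step assignment is a coupling of $K$ and $G$, with bridging cost $\int M(E_t)\,dt$.

**Lemma 2.** Let $c$ be non-interlacing. Every coupling of $K$ and $G$ has bridging cost at least $\int M(E_t)\,dt$.

*Proof.* First let both distributions consist of finitely many units of equal mass. By the triangle inequality, common mass can be left in place. List the remaining units in order, breaking ties arbitrarily.

Among optimal matchings, choose one that minimizes $\sum\sqrt{|i-j|}$ over matched positions $i,j$ in the list. No two pairs alternate. Otherwise, exchanging their jobs would lower this sum and, by (4), would not raise the cost. Each pair therefore encloses as many tasks as jobs, so its two members cross the same level of $J$. The matching thus splits into matchings of the endpoints of the sets $E_t$, which proves the bound.

On a fixed finite grid, the minimum cost and the bound are continuous in the masses. The bound therefore holds for all finitely supported distributions.

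In general, round both distributions up to the grid $2^{-n}\mathbb Z$. This replaces $J(s)$ by $J(2^{-n}\lfloor2^ns\rfloor)$. For regular $t$ and large $n$, the new level set has as many endpoints as $E_t$, and these converge to the endpoints of $E_t$. The minimum costs converge because $m$ is uniformly continuous. Fatou's lemma gives the result. ∎

Define $P(K)=\int_0^1k(F^{-1}(u),K^{-1}(u))\,du$. By (7) and Fubini's theorem, using periodicity on the circle,
$$P(K)=\int_0^1\!\int_{K(s)}^{F(s)}\mu(F^{-1}(u),s)\,du\,ds=\int_{\mathbb R}\int_0^1(\mathbf 1_{H_t}-\mathbf 1_{E_t})\,\mu_t\,ds\,dt.\tag{8}$$
The last step substitutes $u=G(s)+t$. Fubini's theorem applies because the signed integrands are bounded below and have bounded support.

**Lemma 3.** Let $(X,S)$ be a random pair in $B$, with $X$ distributed as $F$. The law of $S$ has a distribution function $K$ with $P(K)\le\mathbb E\,k(X,S)$.

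*Proof.* Let $\omega$ be the law of $(X,S)$. On the circle, replace it by the sum of its translates by $(n,n)$, $n\in\mathbb Z$. Then
$$K(r)=F(r)-\omega(x\le r<s)+\omega(s\le r<x)$$
is a distribution function of $S$. Let $p_r(u)\in[0,1]$ be the conditional probability that $s\le r$ given $x=F^{-1}(u)$. By (7),
$$\mathbb E\,k(X,S)=\int_0^1\!\int\big(\mathbf 1\{u<F(r)\}-p_r(u)\big)\,\mu(F^{-1}(u),r)\,du\,dr .$$
The term in parentheses integrates over $u$ to $F(r)-K(r)$, and it vanishes where $\mu$ is infinite. Since $\mu(F^{-1}(u),r)$ is nonincreasing in $u$, the inner integral is smallest, given this total, when $p_r(u)=\mathbf 1\{u<K(r)\}$. That choice gives (8). ∎

### A.5 Proof of Theorem 2

**Step 1: The choice of tasks.** For any $K$, equations (3) and (8) show that the two-step assignment costs at most
$$V(K):=P(K)+\int M(E_t)\,dt=\int\Phi_t(E_t)\,dt .$$
Hence $V(K)\ge C(F,G)$.

Now let $(X,Z)$ be an optimal assignment. Let $S$ be the smallest minimizer in (3), which is a Borel function of $(X,Z)$. By Lemmas 2 and 3, the law of $S$ has a distribution function $K$ with $V(K)\le C(F,G)$.

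Fix any $K$ with $V(K)=C(F,G)$. We show that its level sets solve the layer problems.

**Step 2: Tight pairs.** Take $\phi,\psi$ from (2), and define the closed set
$$\Gamma=\{(x,s)\in B:\phi(x)+\psi(s)=c(x,s)\}.$$
By (2), $\psi(z)-\psi(s)\le m(s,z)$. Writing $\psi[E]=\sum_i(\psi(b_i)-\psi(a_i))$, we obtain $\psi[E]\le M(E)$ for every admissible $E$. By the coarea formula,
$$C(F,G)=\Big(\int\phi\,dF+\int\psi\,dK\Big)+\int\psi[E_t]\,dt\le P(K)+\int M(E_t)\,dt=C(F,G).$$
Both bounds must hold with equality. Using right-continuity of the quantile functions,
$$\psi[E_t]=M(E_t)\ \text{ for almost every }t,\qquad (F^{-1}(u),K^{-1}(u))\in\Gamma\ \text{ for all }u.\tag{9}$$
Here $u\in[0,1)$ on the line and $u\in\mathbb R$ on the circle.

Every task $s$ belongs to a pair in $\Gamma$. To see this, choose $x$ with $\phi(x)+\psi(s)=c(x,s)$, so that $s$ minimizes $c(x,\cdot)-\psi$. Lemma 1, with the sides exchanged, gives $x^*$ such that $(x^*,s)\in B$ and $s$ minimizes $c(x^*,\cdot)-c(x,\cdot)$. Adding the two functions, $s$ minimizes $c(x^*,\cdot)-\psi$. Hence $(x^*,s)\in\Gamma$.

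Next, $\Gamma$ is a lattice. Let $(x_1,s_2),(x_2,s_1)\in\Gamma$ with $x_1<x_2$ and $s_1<s_2$. By (7) and the monotonicity of $\mu$,
$$k(x_2,s_2)-k(x_2,s_1)\le k(x_1,s_2)-k(x_1,s_1).$$
All four terms are therefore finite. Since $k\ge\phi+\psi$, both $(x_1,s_1)$ and $(x_2,s_2)$ lie in $\Gamma$.

Together with (9), these two facts give the following.

**(T)** If $u<K(s)$, then $(T,s)\in\Gamma$ for some $T\ge F^{-1}(u)$. If $u>K(s)$, then $(T,s)\in\Gamma$ for some $T\le F^{-1}(u)$.

**Step 3: Optimality in each layer.** Fix a regular $t$ with $\Phi_t(E_t)<\infty$ and $\psi[E_t]=M(E_t)$. Almost every $t$ qualifies. Let $E$ be admissible with $\Phi_t(E)<\infty$. Then $\mu_t$ is integrable on the finitely many intervals of $[0,1]$ where $E$ and $E_t$ differ. On the line, this implies $0\le G+t<1$ inside these intervals, so the numbers $u$ chosen below lie in $(0,1)$.

Let $s$ be interior to an interval of $E_t\setminus E$. Choose $u$ with $G(s)+t<u<K(s)$, and take $T\ge F^{-1}(u)$ from (T). For $s'>s$ close to $s$, right-continuity gives $G(s')+t<u$, so $x_t\le T$ on $[s,s']$. Therefore
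$$\psi(s')-\psi(s)\le k(T,s')-k(T,s)=\int_s^{s'}\mu(T,r)\,dr\le\int_s^{s'}\mu_t(r)\,dr.\tag{10}$$

Now let $s$ be interior to an interval of $E\setminus E_t$. Choose $u$ with $K(s)<u<G(s)+t$. For $s'>s$ close to $s$ we have $K(s')<u$. By (T), there is $T\le F^{-1}(u)$ with $(T,s')\in\Gamma$. Then $T\le x_t$ on $[s,s']$, and
$$\psi(s')-\psi(s)\ge k(T,s')-k(T,s)=\int_s^{s'}\mu(T,r)\,dr\ge\int_s^{s'}\mu_t(r)\,dr.\tag{11}$$

The continuous function $\psi-\int\mu_t$ is thus nonincreasing on each interval of the first kind and nondecreasing on each interval of the second kind. Summing over the intervals,
$$\int_{E_t\setminus E}\mu_t-\int_{E\setminus E_t}\mu_t\ \ge\ \psi[E_t]-\psi[E]\ \ge\ M(E_t)-M(E).\tag{12}$$
This says that $\Phi_t(E)\ge\Phi_t(E_t)$, which proves part 1.

Any other $K$ whose level sets solve the layer problems also has $V(K)=C(F,G)$. Step 1 then gives part 2.

**Step 4: Uniqueness.** If $F$ has no atoms, $F^{-1}$ is strictly increasing. In (10) we then have $x_t\le x_t(s')<T$ on $[s,s']$. The integrals in (10) are finite, so the rectangle $[x_t(s'),T]\times[s,s']$ lies in $B$. Strict submodularity makes (10) strict. The rectangle $[T,x_t(s)]\times[s,s']$ does the same for (11). Hence (12) is strict unless $E=E_t$. Formula (6) recovers $K-G$ from its level sets. ∎

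### A.6 Proof of Theorem 1

Sufficiency is Theorem 2(1), with $\Lambda(L_t)=\inf_E\Phi_t(E)$.

For necessity, suppose $D=c(x,\cdot)-c(x',\cdot)$ satisfies (1). Give the jobs $s_1,s_2,s_3,s_4$ the masses $(g_1,g_2,g_3,g_4)=(1,2,4,8)/15$. Give the workers $x$ and $x'$ the masses $f$ and $1-f$. Then
$$C=\sum_jg_j\,c(x',s_j)+\min\Big\{\sum_jp_jD(s_j):0\le p_j\le g_j,\ \sum_jp_j=f\Big\}.$$
The minimum fills jobs $s_1$ and $s_3$ first. At $f=5/15$, the slope in $f$ jumps from the left side of (1) to the right side. So $C$ has a kink there.

On the other hand, the cumulative job masses are $0,1,3,7$ fifteenths, modulo one. No two of them differ by $\pm5/15$ modulo one. At $f=5/15$, no value of $F(\cdot)-G(\cdot)$ that moves with $f$ therefore equals a value that stays fixed. The moving values all move at the same speed, so the order of all values is constant for $f$ near $5/15$.

The same sets $L_t$ thus occur for all such $f$, each for an interval of $t$ whose length is affine in $f$. Under layering, $C$ would be affine near $5/15$, a contradiction. The argument for $D=c(\cdot,z)-c(\cdot,z')$ is identical with the sides exchanged. ∎

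### A.7 Proof of Theorem 3

Take any solution of (2). The function $\phi$ is Lipschitz because $c$ is $C^1$. Set $u=F(x)$ in (9). It follows that $K^{-1}(F(x))$ attains the minimum defining $\phi(x)$, for every $x\in(0,1)$. Hence $\phi'(x)=c_x(x,K^{-1}(F(x)))$ wherever $\phi$ is differentiable. Integration gives $w$, and (2) gives $v$. ∎

### A.8 Proof of Theorem 4

Apply the finite case of Lemma 2 to the endpoints of two sets $E$ and $\hat E$ taken together. The level sets of $\mathbf 1_E+\mathbf 1_{\hat E}$ are the union and the intersection, so
$$M(E\cap\hat E)+M(E\cup\hat E)\le M(E)+M(\hat E).$$

Let $\varepsilon$ be the right side of the inequality in the theorem. Then $\varepsilon\ge0$ and $L_{t+\varepsilon}\subseteq\hat L_t$. Hence $x_{t+\varepsilon}\ge\hat x_t$ and $\mu_{t+\varepsilon}\le\hat\mu_t$.

For almost every $t$, the sets $E=E_{t+\varepsilon}$ and $\hat E=\hat E_t$ are the unique solutions of their layer problems, with finite values. On $E\setminus\hat E$, the negative part of $\mu_{t+\varepsilon}$ and the positive part of $\hat\mu_t$ are integrable, so both functions are integrable there. The set $E\cap\hat E$ is admissible in the first problem and $E\cup\hat E$ in the second. Moreover,
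$$\Phi_{t+\varepsilon}(E\cap\hat E)+\hat\Phi_t(E\cup\hat E)\le\Phi_{t+\varepsilon}(E)+\hat\Phi_t(\hat E)+\int_{E\setminus\hat E}(\mu_{t+\varepsilon}-\hat\mu_t).$$
The last integral is nonpositive, so uniqueness gives $E\subseteq\hat E$. Thus $K-G\le\hat K-\hat G+\varepsilon$ almost everywhere, and everywhere by right-continuity. ∎

### A.9 Proof of Proposition 2

Here $B=\{|z-x|\le\pi/2\}$ and $m(s,z)=2|\sin((z-s)/2)|$. Write $d_t(s)=s-x_t(s)$, so that $\mu_t=\sin d_t$ where it is finite. For $|d|\le\pi/2$,
$$\{d_t>d\}=\{s:2\kappa\cos(d/2)\sin(s-d/2)>2\pi t+d\}.\tag{13}$$
This set is an arc centered at $(\pi+d)/2$.

**The shape of a layer.** Suppose $E$ has length $2\ell$. The displacements in any matching of its endpoints sum to $2\ell$ modulo $2\pi$. The triangle inequality gives $M(E)\ge2\sin\ell$, with equality for an arc. Among sets of this length, the integral in (5) is minimized by a set of the form (13). The unique solution $E_t$ is therefore empty, the whole circle, or a proper arc (13).

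Along these arcs, the derivative of $\Phi_t$ in $\ell$ is $2(\cos\ell-\sin d)$. Its sign excludes $d=\pm\pi/2$ at an optimal proper arc, so $\ell=\pi/2-d$. Put $x=d/2$. Then $E_t=[3x,\pi-x)$, and (13) gives $t=\tau(x)$ and $x_t(3x)=x$.

**The active layers.** By uniqueness and the symmetry $s\mapsto-s$, the function $K-G$ is odd almost everywhere. Proper arcs therefore occur for $t$ in an interval $(-\bar t,\bar t)$. If $\bar t=0$, then $K=G$ and sorting is positive.

Suppose $\bar t>0$. The arcs are nested, so $x$ increases with $t$. The function $\tau$ is odd and is strictly concave on $[0,\pi/4]$. Hence $x$ runs through an interval $(-\bar x,\bar x)$ on its increasing branch. Worker $x$ has task $3x$, and a mass $dt=\tau'(x)\,dx$ is bridged to job $\pi-x$. The remaining pairs inherit the order of the positive sorting to tasks.

**The cutoff.** For $t\ge0$, (13) gives $d_t<\pi/2$. For $x\ge0$ on the increasing branch and $t=\tau(x)$, we then have
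$$R(x)=\Phi_t(\emptyset)-\Phi_t([3x,\pi-x)).$$
In $R'$, the boundary terms cancel the derivative of $-2\cos2x$. The remaining term is negative, because $d_t$ falls with $t$ and lies in $[0,\pi/2)$ on the arc. So $R$ strictly decreases on this branch.

If $\bar t>0$, the arc is optimal just below $\bar t$ and the empty set is optimal just above it. By continuity $R(\bar x)=0$, and so $R(0)>0$. Conversely, if $R(0)>0$, the arc $[0,\pi)$ beats the empty set for small $t>0$, and so $\bar t>0$.

For $\kappa\le1/2$, the function $\tau$ has no increasing branch, so $\bar t=0$. Finally, $R(0)+2$ is the integral over $d\in[0,\pi/2]$ of $\cos d$ times the length of $\{d_0>d\}$. By (13), its limit as $\kappa\to1$ is at least
$$2\int_0^{\sqrt2}\arccos\Big(\frac d{\sqrt2}\Big)\Big(1-\frac{d^2}2\Big)\,\mathrm dd=\frac{14\sqrt2}{9}>2 .$$
Hence $R(0)>0$ for $\kappa$ near one. ∎
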